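# Gradient Descent on Over-Parameterized ReLU Networks Learns Linear Functions at Nearly the Worst-Case Nonparametric Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li proved that a wide two-layer ReLU network trained by gradient descent (GD) with early stopping has regression risk $O(\varepsilon_n^2)$ under any bounded covariate distribution. Here $\varepsilon_n$ is the critical radius of the Neural Tangent Kernel (NTK), and $\varepsilon_n^2\asymp n^{-(d+1)/(2d+1)}$ for ordinary densities on $\mathbb R^d$. We determine how far this bound can be improved when the target is linear and the stopping time is chosen by an oracle. For uniform covariates on a ball, the best risk is of order $n^{-(d+2)/(2d+2)}$, and it is reached after $\Theta(\sqrt n)$ steps in every dimension. For Gaussian covariates it is of order $\varepsilon_n^2(\log n)^{-d(d+2)/(4d+2)}$, so Gaussian linear regression is within a logarithmic factor of the worst case. For each $c>d/(2d+1)$ we give a smooth density on the unit ball under which every nonzero linear target has risk $\gtrsim\varepsilon_n^2(\log n)^{-c}$. No fixed target in the NTK's Hilbert space admits such a bound with $c<d/(2d+1)$. The results hold at polynomial width and with a constant learning rate. The proof expresses the bias of GD through a capacity of the set of neurons whose hyperplanes miss the data.

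## I. Introduction

A sufficiently wide neural network trained by GD behaves like kernel regression with its NTK [2]. This fact has led to sharp risk bounds for nonparametric regression with trained networks [3]–[7]. Yang and Li [1] obtained the bound $O(\varepsilon_n^2)$ for a finite two-layer ReLU network, for bounded covariates and all targets in a ball of the reproducing kernel Hilbert space (RKHS).

For ordinary densities this bound is optimal in the worst case over the ball. One would expect far better behavior on simple targets. GD adapts to source conditions of every order [4], and on the sphere linear functions are among the first to be learned [15]. Yet the simulation in [1, Appendix D] uses a linear target and compares its best stopping time with the worst-case prediction $n^{(d+1)/(2d+1)}$. This suggests a question: how much better than $\varepsilon_n^2$ is the trained network on a linear function?

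We show that the gain can be merely logarithmic, and that this already happens for Gaussian covariates. We find the order of the risk along the training path, the best risk, and the best stopping time.

Section II gives the setup, and Section III summarizes the results and the related work. Section IV describes training, Section V states the theorems, and Section VI proves them. Supporting lemmas are in the appendices.

**Notations.** We write $\|f\|_P$ and $\|f\|_n$ for the population and empirical $L^2$-norms, and $[T]=\{1,\dots,T\}$. The dimension $d\ge1$ is fixed, and $\theta:=d/(d+1)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d$, the covariate distribution, the target, and the parameters $\sigma_0,\kappa,\eta$ below. They do not depend on $n,t,T,m$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## II. Problem Setup

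### A. Two-Layer Neural Network

We observe $y_i=f^*(\mathbf x_i)+\xi_i$ for $i\in[n]$. The covariates are i.i.d. from a distribution $P$ with density $p$ on $\mathbb R^d$. The noise variables are i.i.d. $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$, independent of the covariates. With $\tilde{\mathbf x}=(\mathbf x,1)$ and $\sigma(\cdot)=\max\{\cdot,0\}$, the network of [1] is

$$f(\mathbf W,\mathbf x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(\mathbf w_r^\top\tilde{\mathbf x}).$$

### B. Kernel and Kernel Regression

For $\mathbf w\sim\mathcal N(0,\mathbf I_{d+1})$, the NTK is

$$K(\mathbf x,\mathbf x')=\tilde{\mathbf x}^\top\tilde{\mathbf x}'\,\Pr[\mathbf w^\top\tilde{\mathbf x}\ge0,\ \mathbf w^\top\tilde{\mathbf x}'\ge0].$$

Let $\mathcal H$ be its RKHS on $\mathbb R^d$, and put $K_{\mathbf x}=K(\mathbf x,\cdot)$. The probability above equals $1/4$ plus a covariance, so $K-\tilde{\mathbf x}^\top\tilde{\mathbf x}'/4$ is positive semidefinite. Hence the linear function $\mathbf v^\top\mathbf x$ lies in $\mathcal H$ and has norm at most $2\|\mathbf v\|$.

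Let $\Sigma=\mathbb E_P[K_{\mathbf x}\otimes K_{\mathbf x}]$, and let $\widehat\Sigma$ be its empirical version. The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ are those of the integral operator $T_K$ on $L^2(P)$. The critical radius $\varepsilon_n>0$ solves $\varepsilon^2=\sigma_0(n^{-1}\sum_j\min\{\lambda_j,\varepsilon^2\})^{1/2}$.

We call $P$ *admissible* if $p(\mathbf x)\le Ce^{-c\|\mathbf x\|^2}$ for some $c,C>0$, and $p$ is bounded away from zero on some ball. In that case $\lambda_j\asymp j^{-1/\theta}$ by Lemma C.1, and therefore

$$\varepsilon_n^2\asymp n^{-\frac{d+1}{2d+1}}.$$

## III. Summary of Main Results

Table I lists the best risk of the network on a nonzero linear target. For comparison, ordinary least squares has risk of order $1/n$ on these problems.

**Table I.** Risk and stopping time for a linear target. The first row is an upper bound. The other rows are exact orders at the best step, from Theorem V.1.

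| Covariates | Risk | Stopping time |
|---|---|---|
| Bounded [1] | $O(\varepsilon_n^2)$ | $\varepsilon_n^{-2}$ |
| Uniform on a centered ball | $n^{-\frac{d+2}{2d+2}}$ | $n^{1/2}$ |
| $p\propto e^{-(1-\Vert\mathbf x\Vert^2)^{-\alpha}}$ on the unit ball | $\varepsilon_n^2(\log n)^{-\frac{(1+1/\alpha)d}{2d+1}}$ | $\varepsilon_n^{-2}(\log n)^{-\frac{(1+1/\alpha)(d+1)}{2d+1}}$ |
| $\mathcal N(0,\mathbf I_d)$ | $\varepsilon_n^2(\log n)^{-\frac{d(d+2)}{4d+2}}$ | $\varepsilon_n^{-2}(\log n)^{-\frac{(d+1)(d+2)}{4d+2}}$ |

Theorem V.2 extends the lower bounds, along a subsequence of sample sizes, to densities without symmetry. These include all finite mixtures of nondegenerate Gaussians. Theorem V.3 shows that the third row approaches the largest risk that any fixed target can have for all large $n$.

**Stopping time and width.** The lower bounds hold simultaneously for all steps up to a horizon $T$, so they apply to every rule that stops by then. For $T=n$, which is far beyond $\varepsilon_n^{-2}$, we need $m\ge n^6$. For large $n$ this follows from the condition $m\gtrsim\varepsilon_n^{-25}$ of [1].

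**Why linear targets are hard.** The intuition is as follows. A neuron whose hyperplane misses the data is affine on the data, and GD uses it to fit a linear target. As training continues, regions of lower density begin to influence the fit. Some of these hyperplanes then cut through the relevant region, and their contribution has to be withdrawn. If the density decays rapidly, this process takes place at every time scale.

The effect is absent on the sphere, which is the setting of the simulation in [1]. It is also absent for isotropic Gaussian covariates if the network has no bias terms. In both cases symmetry makes linear functions eigenfunctions of $T_K$, and the population bias decays geometrically.

**Relevant literature.** The upper bounds of [4]–[6] and the learning curves of [9] take a source condition on the target as an assumption. Here we compute the spectral behavior of a given target. Under Gaussian covariates, a nonzero linear function turns out to lie in no interpolation space $[\mathcal H]^s$ with $s>1$. Our results concern fixed $d$ and are consistent with the high-dimensional theory of [17].

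Boundary effects are classical for smoothing and surface splines [10]–[12]. The exponent for the uniform density corresponds to the gain of half a derivative known from that theory. Splines of order at least two leave linear functions unpenalized, however, so those results exempt our targets. To our knowledge, none of the last three rows of Table I was known for the ReLU NTK.

We borrow the description of shallow ReLU networks by hyperplane integrals from [13], [14]. The comparison with kernel GD follows the activation-pattern argument of [18] and [1], and the sampling analysis uses standard operator methods (see [8], [9] for related analyses). The new ingredient is the capacity estimate of Proposition VI.2.

## IV. Training by Gradient Descent

We use the symmetric initialization of [1]. The $m$ neurons form $m/2$ independent pairs. The two neurons of a pair share a weight drawn from $\mathcal N(0,\kappa^2\mathbf I_{d+1})$ and have opposite signs $a_r\in\{\pm1\}$. Writing $f_t=f(\mathbf W(t),\cdot)$, we have $f_0=0$. The signs stay fixed, and

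$$\mathbf w_r(t+1)=\mathbf w_r(t)-\frac{\eta a_r}{n\sqrt m}\sum_{i=1}^n\big(f_t(\mathbf x_i)-y_i\big)\,\mathbb 1\{\mathbf w_r(t)^\top\tilde{\mathbf x}_i\ge0\}\,\tilde{\mathbf x}_i. \tag{1}$$

Throughout, $\kappa>0$ and $\eta$ are constants, and

$$0<\eta<2/\mathbb E_P\|\tilde{\mathbf x}\|^2,\qquad n\le T\le\exp(n^{1/5}),\qquad m\ge nT^5. \tag{2}$$

This range of $\eta$ contains the range allowed in [1]. It gives $\eta\operatorname{tr}\Sigma<1$, and hence $\eta\operatorname{tr}\widehat\Sigma<1$ w.h.p. We put $\bar t:=\lfloor n^{7/10}\rfloor$.

## V. Main Results

### A. Covariate Profiles

Let $L(\lambda)=\log(e+1/\lambda)$. We consider three families of radial densities $\rho(\|\mathbf x\|^2)$, each with an associated function $\omega$.

| Profile | $\rho(s)$, up to normalization | $\omega(\lambda)$ |
|---|---|---|
| (P) Polynomial edge, $\beta\ge0$ | $(S_0-s)^\beta\,\mathbb 1\{s<S_0\}$ | $\lambda^{1/(d+1+\beta)}$ |
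| (F) Flat edge, $\alpha>0$ | $\exp(-(S_0-s)^{-\alpha})\,\mathbb 1\{s<S_0\}$ | $L(\lambda)^{-1-1/\alpha}$ |
| (G) Gaussian, $\tau>0$ | $\exp(-s/(2\tau^2))$ | $L(\lambda)^{-(d+2)/2}$ |

Here $0<S_0<\infty$ in (P) and (F), and we set $S_0=\infty$ in (G). Define $t_n$ and $r_n$ by

$$t_n^{1+\theta}=n\,\omega(1/t_n),\qquad r_n=t_n^\theta/n.$$

If $\omega(\lambda)=\lambda^\gamma$, then $t_n=n^{1/(1+\gamma+\theta)}$. If $\omega=L^{-\ell}$, then $t_n\asymp(n/\log^\ell n)^{(d+1)/(2d+1)}$. These formulas give Table I. In every case, $t_n\lesssim n^{2/3}$ and $r_n\gtrsim n^{-3/4}$.

### B. Main Results

**Theorem V.1 (Exact rates for linear targets).** Let $p(\mathbf x)\asymp\rho(\|\mathbf x\|^2)$ for one of the three profiles, and let $f^*(\mathbf x)=\mathbf v^\top\mathbf x$ with $\mathbf v\ne0$. Then w.h.p., for all $t\in[T]$,

$$\|f_t-f^*\|_P^2\ \gtrsim\ \frac{\omega(1/t)}t+\frac{\min\{t,\bar t\}^\theta}n, \tag{3}$$

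and the reverse inequality holds for all $t\in[\bar t]$. In particular,

$$\min_{t\in[T]}\|f_t-f^*\|_P^2\asymp r_n,$$

and every minimizing step is of order $t_n$.

**Theorem V.2 (Lower bound without symmetry).** Let $P$ be admissible. Suppose that $p(\mathbf x)\lesssim\rho(\|\mathbf x\|^2)$ for one of the profiles, and that the two distributions have the same support. For every nonzero linear $f^*$ there is an infinite sequence of sample sizes along which, w.h.p.,

$$\min_{t\in[T]}\|f_t-f^*\|_P^2\gtrsim r_n.$$

**Theorem V.3 (The limit of improvement for a fixed target).**

1. For every admissible $P$ and every $f^*\in\mathcal H$, there is an infinite sequence of sample sizes along which, w.h.p.,
$$\min_{t\in[T]}\|f_t-f^*\|_P^2\lesssim\varepsilon_n^2(\log n)^{-d/(2d+1)}.$$
2. For every $c>d/(2d+1)$ there is an admissible $C^\infty$ density supported on the unit ball such that, for every nonzero linear $f^*$, w.h.p.,
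$$\min_{t\in[T]}\|f_t-f^*\|_P^2\gtrsim\varepsilon_n^2(\log n)^{-c}.$$

## VI. Roadmap of Proofs

### A. Basic Definitions

Let $\mu$ be the spectral measure of $f^*$ for the operator $\Sigma$, restricted to $(0,\infty)$. Its total mass is the squared norm of the projection of $f^*$ onto $(\ker\Sigma)^\perp$. Functions in $\mathcal H$ are continuous, so this mass depends on $P$ only through its support. Define

$$\mathcal B(t)=\|(I-\eta\Sigma)^tf^*\|_P^2=\int u(1-\eta u)^{2t}\,d\mu(u),$$

$$N_p(\lambda)=\langle f^*,(T_K+\lambda)^{-1}f^*\rangle_{L^2(P)}=\int\frac u{u+\lambda}\,d\mu(u).$$

We next define the capacity. For $\mathbf w=(\mathbf w',w_{d+1})\sim\mathcal N(0,\mathbf I_{d+1})$, the offset $b=-w_{d+1}/\|\mathbf w'\|$ of the neuron's hyperplane has density $q(b)\propto(1+b^2)^{-(d+1)/2}$. Put

$$A_1=\frac{(1+b^2)\,q}{2d},\qquad A_0=\frac{(d+1)\,q}{2d\,(1+b^2)},\qquad \mathcal E(z)=\int_0^\infty\big(A_1z'^2+A_0z^2\big)\,db,$$

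and let $\mathcal E(\cdot,\cdot)$ be the associated bilinear form. Let $Z$ solve

$$(A_1Z')'=A_0Z,\qquad Z(0)=0,\quad Z'(0)=1.$$

For $R>0$, set $z_R=\min\{Z/Z(R),1\}$ and $\operatorname{cap}(R)=\mathcal E(z_R)$.

Finally, we attach a radius to each small $\lambda$. For $S<S_0$, let $\delta=\delta(S)$ equal $S_0-S$ in case (P), $(S_0-S)^{1+\alpha}$ in case (F), and $1$ in case (G). The function

$$\Lambda(S)=\rho(S)\,\delta(S)^{d+1}S^{-d}$$

decreases to zero as $S\uparrow S_0$. Define $\Gamma$ by $\Gamma(\Lambda(S))=\operatorname{cap}(\sqrt S)$.

### B. Detailed Roadmap and Key Results

The first result reduces the risk of the network to the population bias $\mathcal B$. It is proved in Appendix B.

**Proposition VI.1.** Let $P$ be admissible and $f^*\in\mathcal H$, and put $\mathcal R_n(t)=\mathcal B(t)+\min\{t,\bar t\}^\theta/n$. W.h.p., both of the following hold:

1. $\|f_t-f^*\|_P^2\lesssim\mathcal R_n(t)+n^{-7/9}$ for all $t\in[\bar t]$.
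2. $\|f_t-f^*\|_P^2\gtrsim\mathcal R_n(t)$ for all $t\in[T]$ with $\mathcal R_n(t)\ge n^{-7/9}$.

The second result determines $N_p$ up to a constant factor *in its argument*. We need this precision because the bias is governed by increments of $N_p$, and in cases (F) and (G) these are much smaller than $N_p(0)-N_p(\lambda)$.

**Proposition VI.2.** Let $p(\mathbf x)\asymp\rho(\|\mathbf x\|^2)$ and $f^*(\mathbf x)=x_1$. There is $C\ge1$ such that, for all small $\lambda>0$,

$$\tfrac14+\Gamma(\lambda/C)\le\frac1{N_p(\lambda)}\le\tfrac14+\Gamma(C\lambda),\qquad \lambda\Gamma'(\lambda)\asymp\omega(\lambda). \tag{4}$$

**Proposition VI.3.** Under the assumptions of Theorem V.1, $\mathcal B(t)\asymp\omega(1/t)/t$ for all $t\ge1$. Under those of Theorem V.2, $\mathcal B(t)\gtrsim\omega(1/t)/t$ for infinitely many $t$.

### C. Proofs for the Main Results

**Proof of Theorem V.1.** By Proposition VI.3, $\mathcal R_n(t)$ has the order of the right side of (3). Both terms there equal $r_n$ at $t=t_n$.

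Fix $M\ge1$. Since $\omega$ is increasing, the first term is at least $Mr_n$ for $t\le t_n/M$. Since $\bar t/t_n\to\infty$, the second term is at least $M^\theta r_n$ for $t\ge Mt_n$ and large $n$. Taking $M=1$ gives $\mathcal R_n(t)\gtrsim r_n\gg n^{-7/9}$ for all $t$, so Proposition VI.1 gives both bounds. Taking $M$ large locates the minimizing steps. ∎

**Proof of Theorem V.2.** For each step $t'$ supplied by Proposition VI.3, take $n=\lceil t'^{\,1+\theta}/\omega(1/t')\rceil$. Then $t_n\asymp t'$. For $t\le t'$ we have $\mathcal B(t)\ge\mathcal B(t')\gtrsim r_n$. For $t\ge t'$ the second term of $\mathcal R_n(t)$ is $\gtrsim r_n$. Apply Proposition VI.1(2). ∎

**Proof of Theorem V.3.** The sum $\sum_{k\ge0}2^ku\,e^{-2^{k+1}\eta u}$ is bounded uniformly in $u>0$. Since $\mu$ is finite, $\sum_k2^k\mathcal B(2^k)<\infty$. Hence $\mathcal B(t)\le1/(t\log t)$ for infinitely many $t=2^k$.

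For each such $t$, take $n=\lceil t^{1+\theta}\log t\rceil$. Then

$$\mathcal R_n(t)\lesssim t^\theta/n\asymp\varepsilon_n^2(\log n)^{-d/(2d+1)},$$

and Proposition VI.1(1) proves part 1. Part 2 is Theorem V.1 for profile (F), with $S_0=1$ and $\alpha$ large. ∎

### D. Proofs for the Key Results

We begin with two lemmas. Put $Q(\phi)=\iint K(\mathbf x,\mathbf x')\phi(\mathbf x)\phi(\mathbf x')\,d\mathbf x\,d\mathbf x'$ and $\nu=(d+1)/2$. Let $V$ be the volume of the unit ball of $\mathbb R^{d-1}$, with $V=1$ if $d=1$.

**Lemma VI.4 (Reduction to one variable).** Let $\phi(\mathbf x)=x_1\psi(\|\mathbf x\|^2)$ with $\int\|\tilde{\mathbf x}\|\,|\phi|<\infty$. Define $z$ on $[0,\infty)$ by

$$z(0)=0,\qquad z'(b)=V\int_{b^2}^\infty(s-b^2)^{\nu-1}\psi(s)\,ds. \tag{5}$$

Then $z(\infty)=\int x_1\phi$. If this value is $1$, then $Q(\phi)=\frac14+\mathcal E(z)$.

*Proof.* Let $g(b)=\int\sigma(x_1-b)\phi(\mathbf x)\,d\mathbf x$, so that $-g'(b)=\int_{x_1>b}\phi$. For $0\le b<r$, the surface integral of $x_1$ over $\{\|\mathbf x\|=r,\ x_1>b\}$ is $rV(r^2-b^2)^{\nu-1}$. Hence $z'=-2g'$ and $z(\infty)=2g(0)=\int x_1\phi$.

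Assume this value is $1$. Since $\phi$ is odd, $g(b)+g(-b)=1$. So $g=(1-z)/2$ on $\mathbb R$, where $z$ is extended as an odd function. Both $g$ and $bg'$ are bounded.

Put $U(\mathbf w)=\int\sigma(\mathbf w^\top\tilde{\mathbf x})\phi(\mathbf x)\,d\mathbf x$. By the definition of $K$, we have $Q(\phi)=\mathbb E\|\nabla U(\mathbf w)\|^2$. Rotational symmetry gives $U(\mathbf w)=w_1g(b)$. With $\mathbf u=\mathbf w'/\|\mathbf w'\|$,

$$\nabla U=\big(g\,\mathbf e_1-u_1bg'\,\mathbf u,\ -u_1g'\big).$$

The vector $\mathbf u$ is independent of $b$, and $\mathbb Eu_1^2=1/d$. Therefore

$$Q(\phi)=\int_{\mathbb R}q\Big(g^2-\frac2d\,bgg'+\frac{1+b^2}d\,g'^2\Big)db=2\int_{\mathbb R}\big(A_1g'^2+A_0g^2\big)\,db.$$

The second equality is an integration by parts, using $q+(bq)'/d=2A_0$. This identity also gives $\int_{\mathbb R}2A_0=1$. Substituting $g=(1-z)/2$ finishes the proof, because the term linear in $z$ is odd. ∎

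**Lemma VI.5 (The capacity).** For $R$ bounded away from zero,

$$Z(R)\asymp R^d,\qquad\operatorname{cap}(R)\asymp R^{-d},\qquad-\operatorname{cap}'(R)\asymp R^{-d-1}.$$

The function $s\mapsto Z'(\sqrt s)$ is positive and smooth on $[0,\infty)$. It and each of its derivatives are $O((1+s)^{(d-1)/2})$. Moreover, every bounded $C^1$ function $z$ with $z(0)=0$ satisfies

$$\mathcal E(z)\ge\operatorname{cap}(R)\Big(1-2\sup_{b\ge R}|1-z(b)|\Big). \tag{6}$$

*Proof.* The function $W=A_1Z'$ satisfies $W'=A_0Z$, so it is positive and increasing on $[0,\infty)$. Thus $Z(b)\le W(b)\int_0^bA_1^{-1}\lesssim W(b)(1+b)^d$, and $W'\lesssim(1+b)^{-3}W$. Gronwall's inequality gives $W\asymp1$. Hence $Z'\asymp(1+b)^{d-1}$ and $Z(R)\asymp R^d$.

The differential equation can be written as

$$Z''=\frac{(d-1)b}{1+b^2}Z'+\frac{d+1}{(1+b^2)^2}Z.$$

By induction, $|Z^{(k)}(b)|\lesssim b^{d-k}$ for $b\ge1$ and each $k$. Also $Z'$ is even and real analytic. These two facts prove the claims about $Z'(\sqrt s)$.

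Integration by parts on $[0,R]$ gives

$$\mathcal E(z_R,z)=\frac{W(R)}{Z(R)}\,z(R)+\int_R^\infty A_0z\,db. \tag{7}$$

Taking $z=z_R$, we get $\operatorname{cap}(R)=W(R)/Z(R)+\int_R^\infty A_0\asymp R^{-d}$. Differentiating gives $-\operatorname{cap}'=WZ'/Z^2\asymp R^{-d-1}$.

By (7), $\mathcal E(z_R,z)$ is the integral of $z$ against a positive measure on $[R,\infty)$ of mass $\operatorname{cap}(R)$. Together with $\mathcal E(z)\ge2\mathcal E(z_R,z)-\mathcal E(z_R)$, this proves (6). ∎

**Proof of Proposition VI.2.**

*Step 1: The profiles.* Let $S$ be close to $S_0$, and write $R=\sqrt S$ and $\lambda=\Lambda(S)$. In all three cases $\delta\le1$ and $\delta/S\to0$ as $S\uparrow S_0$, and

$$\int_0^S\frac{ds}{\rho(s)}\lesssim\frac1{\rho(S)},\qquad\int_S^{S_0}(s-S)^{d+1}\rho(s)\,ds\lesssim\rho(S)\,\delta^{d+2}, \tag{8}$$

$$-(\log\Lambda)'(S)\asymp1/\delta,\qquad\delta\,S^{-(d+2)/2}\asymp\omega(\lambda). \tag{9}$$

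The first bound in (8) follows from monotonicity of $\rho$ in (P) and (F), and by integration in (G). The second follows from monotonicity in (P). In (F) and (G) it follows from log-concavity, which gives $\rho(s)\le\rho(S)e^{-c(s-S)/\delta}$ for $s\ge S$.

The first relation in (9) follows by differentiation. For the second, note that $\lambda\asymp\delta^{d+1+\beta}$ in (P), $L(\lambda)\asymp(S_0-S)^{-\alpha}$ in (F), and $L(\lambda)\asymp S$ in (G).

Lemma VI.5 gives $-\frac d{dS}\operatorname{cap}(\sqrt S)\asymp S^{-(d+2)/2}$. With (9), this proves $\lambda\Gamma'(\lambda)\asymp\omega(\lambda)$.

*Step 2: A variational formula.* By Cauchy–Schwarz, $1/N_p(\lambda)$ is the minimum of $\langle h,(T_K+\lambda)h\rangle$ over $h\in L^2(P)$ with $\langle h,f^*\rangle=1$. Setting $\phi=hp$ gives

$$J_p(\lambda):=\frac1{N_p(\lambda)}=\min\Big\{Q(\phi)+\lambda\int\frac{\phi^2}p\ :\ \int x_1\phi=1\Big\},$$

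where $\phi$ must vanish wherever $p$ does. Consequently,

$$p\le Cp'\quad\Longrightarrow\quad J_p(\lambda)\ge J_{p'}(\lambda/C). \tag{10}$$

So it suffices to prove (4) for the radial density itself, for which we write $J_\rho$.

For that density, $T_K$ commutes with orthogonal transformations. The vector field $(T_K+\lambda)^{-1}\mathbf x$ is then equivariant, and hence parallel to $\mathbf x$. The minimizer therefore has the form $\phi=x_1\psi(\|\mathbf x\|^2)$. For such $\phi$,

$$D(\phi):=\int\frac{\phi^2}\rho\,d\mathbf x\asymp\int_0^{S_0}\frac{\psi(s)^2s^{d/2}}{\rho(s)}\,ds.$$

*Step 3: The lower bound.* Let $M\ge1$, let $\phi$ attain $J_\rho(M\lambda)$, and define $z$ by (5). For $b\ge R$, we use $z(\infty)=1$ and $\sqrt s-R\le(s-S)/R$ to get

$$|1-z(b)|\le\int_R^\infty|z'|\lesssim\frac1R\int_S^{S_0}(s-S)^\nu|\psi(s)|\,ds.$$

By Cauchy–Schwarz and (8), the square of the right side is $\lesssim D(\phi)\,S^{-1-d/2}\rho(S)\,\delta^{d+2}$. Since $\operatorname{cap}(R)^2\asymp S^{-d}$, relation (9) gives

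$$\operatorname{cap}(R)^2\sup_{b\ge R}|1-z(b)|^2\lesssim\lambda D(\phi)\,\omega(\lambda).$$

Lemma VI.4 and (6) now yield, with $C$ independent of $M$,

$$J_\rho(M\lambda)\ge\tfrac14+\Gamma(\lambda)-C\sqrt{\lambda D(\phi)\,\omega(\lambda)}+M\lambda D(\phi)\ge\tfrac14+\Gamma(\lambda)-\frac{C^2\omega(\lambda)}{4M}.$$

By Step 1, $\Gamma(\lambda)-\Gamma(\lambda/2)\gtrsim\omega(\lambda)$. For a large constant $M$ we conclude that $J_\rho(M\lambda)\ge\frac14+\Gamma(\lambda/2)$.

*Step 4: The upper bound.* We round off the corner of $z_R$ and then invert (5). Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Put

$$F(s)=\frac{Z'(\sqrt s)}{Z(R)}\,\chi\Big(\frac{s-S}\delta\Big),\qquad z(b)=\int_0^bF(u^2)\,du.$$

Then $0\le z'\le z_R'$ and $0\le z\le z_R$. By Lemma VI.5,

$$\mathcal E(z)\le\operatorname{cap}(R),\qquad z(\infty)\ge\frac{Z(\sqrt{S-\delta})}{Z(R)}\ge1-\frac{C\delta}S. \tag{11}$$

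For functions that vanish on $[S,\infty)$, write $\|G\|_*^2=\int_0^SG^2/\rho$. Lemma VI.5 gives $|F^{(k)}|\lesssim S^{-1/2}(1+\delta^{-k}\mathbb 1_{[S-\delta,S]})$. By (8), for each fixed $k\ge1$,

$$\|F^{(k)}\|_*^2\lesssim\frac{\delta^{1-2k}}{S\rho(S)}. \tag{12}$$

If $\nu$ is an integer, Taylor's formula shows that (5) holds with $\psi$ equal to a constant multiple of $F^{(\nu)}$.

Otherwise put $G=F^{(\nu-1/2)}$. By the Beta integral and Taylor's formula, (5) holds with $\psi$ equal to a constant multiple of

$$\int_0^\infty h^{-1/2}G'(s+h)\,dh=\frac12\int_0^\infty h^{-3/2}\big(G(s+h)-G(s)\big)\,dh.$$

Since $1/\rho$ is nondecreasing, the shift $G\mapsto G(\cdot+h)$ does not increase $\|\cdot\|_*$. Minkowski's inequality then gives

$$\|\psi\|_*\lesssim\int_0^\infty h^{-3/2}\min\{\|G\|_*,\,h\|G'\|_*\}\,dh\lesssim\big(\|G\|_*\|G'\|_*\big)^{1/2}.$$

In both cases $\psi$ vanishes on $[S,\infty)$, and (12) gives $\|\psi\|_*^2\lesssim\delta^{-d}/(S\rho(S))$. For $\phi=x_1\psi(\|\mathbf x\|^2)$ it follows that

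$$\lambda D(\phi)\lesssim\lambda S^{d/2}\|\psi\|_*^2\lesssim\delta\,S^{-(d+2)/2}\asymp\omega(\lambda).$$

Use $\phi/z(\infty)$ as a test function. By Lemma VI.4 and (11),

$$J_\rho(\lambda)\le\tfrac14+\operatorname{cap}(R)(1+C\delta/S)+C\omega(\lambda)\le\tfrac14+\Gamma(\lambda)+C'\omega(\lambda).$$

By Step 1 and the monotonicity of $\omega$, we have $\Gamma(M\lambda)-\Gamma(\lambda)\gtrsim\omega(\lambda)\log M$ whenever $M\lambda$ is small. Hence $J_\rho(\lambda)\le\frac14+\Gamma(M\lambda)$ for a large constant $M$. ∎

**Proof of Proposition VI.3.** After rotating and rescaling, we may take $f^*=x_1$. Put $\mu_\lambda=\mu((\lambda/2,\lambda])$ and

$$H(\lambda)=\int\min\{u/\lambda,\lambda/u\}\,d\mu(u)\asymp\sum_{k\in\mathbb Z}2^{-|k|}\mu_{2^k\lambda}. \tag{13}$$

Comparing integrands, and using $\eta\lambda_1<1$, we obtain for every fixed $M>1$

$$N_p(\lambda)-N_p(M\lambda)\asymp H(\lambda),\qquad\mu\big([1/(Mt),M/t]\big)\lesssim t\,\mathcal B(t)\lesssim H(1/t). \tag{14}$$

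Each of the three functions $\omega$ satisfies, uniformly in $k\in\mathbb Z$ and $\lambda>0$,

$$\omega(2^k\lambda)\lesssim2^{|k|/2}\omega(\lambda). \tag{15}$$

Suppose first that $p\asymp\rho$. Take $M=2C^2$, with $C$ from (4). Then $J_p(M\lambda)-J_p(\lambda)$ lies between $\Gamma(2C\lambda)-\Gamma(C\lambda)$ and $\Gamma(CM\lambda)-\Gamma(\lambda/C)$. Both are of order $\omega(\lambda)$. Since $J_p\asymp1$ near zero, (14) gives $H(\lambda)\asymp\omega(\lambda)$ for small $\lambda$.

As $\mu$ is finite, it follows that $\mu_\lambda\lesssim H(\lambda)\lesssim\omega(\lambda)$ for all $\lambda>0$. By (15), the terms of (13) with $|k|>k_0$ sum to $O(2^{-k_0/2}\omega(\lambda))$. Choosing $k_0$ large, we find a constant $M'$ such that $\mu([\lambda/M',M'\lambda])\gtrsim\omega(\lambda)$ for small $\lambda$. Now (14) gives $t\mathcal B(t)\asymp\omega(1/t)$ for large $t$. The remaining finitely many $t$ are covered because $\mathcal B(t)>0$.

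Next assume the conditions of Theorem V.2. The supports agree, so $N_p(0)=N_\rho(0)$. By (10), telescoping, and the case just proved,

$$N_p(0)-N_p(\lambda)\ge N_\rho(0)-N_\rho(\lambda/C)\asymp\sum_{k\ge0}\omega(2^{-k}\lambda). \tag{16}$$

Suppose that $t\mathcal B(t)=o(\omega(1/t))$. Then $\mu_\lambda=o(\omega(\lambda))$ by (14). Dominated convergence in (13), justified by (15), gives $H(\lambda)=o(\omega(\lambda))$. But the left side of (16) is of order $\sum_{k\ge0}H(2^{-k}\lambda)$, which is a contradiction. ∎

*Remark.* Training the second layer adds a multiple of $\mathbb E[\sigma(\mathbf w^\top\tilde{\mathbf x})\sigma(\mathbf w^\top\tilde{\mathbf x}')]$ to the NTK, and a linear skip connection adds a multiple of $\tilde{\mathbf x}^\top\tilde{\mathbf x}'$. Since $\mathbb EU^2=2\int_{\mathbb R}A_0g^2$, these changes only rescale $A_0$ and alter the constant $1/4$ in Lemma VI.4. So the population bias of these kernels has the same order, provided $\eta\lambda_1<1$.

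## VII. Conclusion

Restricting to linear targets and stopping at the best step improves the rate $\varepsilon_n^2$ of [1] by only a logarithmic factor in general. For bounded covariates the critical power of the logarithm is $d/(2d+1)$. We also found the exact rate and stopping time for Gaussian covariates and for densities with a polynomial edge on a ball. The analysis is for fixed dimension and for horizons satisfying (2). It leaves open the exact rates on other domains, and the behavior of networks that leave the kernel regime.

## Appendix A. Mathematical Tools

**(T1) Operator Bernstein inequality** [19], [20]. Let $z_1,\dots,z_n$ be i.i.d. in a separable Hilbert space, with $\|z_i\|^2\le M$ and $\|\mathbb E\,z_1\otimes z_1\|\le1$. For absolute constants $c,C>0$,

$$\Pr\Big[\Big\|\frac1n\sum_iz_i\otimes z_i-\mathbb E\,z_1\otimes z_1\Big\|>\frac14\Big]\le C(1+M)e^{-cn/M}.$$

**(T2) VC inequality** [21, Section 8.3]. For $M$ i.i.d. points and a class of sets of VC dimension $v$, the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{v/M}$.

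**(T3) Gaussian vectors.** Let $G$ be a centered Gaussian vector with covariance $\mathcal V$. Gaussian concentration gives $\|G\|\le\sqrt{\operatorname{tr}\mathcal V}+\sqrt{2x\|\mathcal V\|}$ with probability at least $1-e^{-x}$.

If $\mathcal V$ has $k$ eigenvalues that are at least $v$, then $\Pr[\|h+G\|^2\le e^{-3}kv]\le e^{-k}$ for every fixed $h$. Indeed, the projection onto the corresponding eigenvectors has density at most $(2\pi v)^{-k/2}$, and a ball of radius $\sqrt{rk}$ in $\mathbb R^k$ has volume at most $(2\pi er)^{k/2}$.

## Appendix B. Detailed Proofs

Throughout this appendix, $P$ is admissible and $f^*\in\mathcal H$. For any function $g$, put $\widehat Tg=n^{-1}\sum_ig(\mathbf x_i)K_{\mathbf x_i}$. This operator agrees with $\widehat\Sigma$ on $\mathcal H$. Kernel GD is defined by

$$h_0=0,\qquad h_{t+1}=h_t-\frac\eta n\sum_i\big(h_t(\mathbf x_i)-y_i\big)K_{\mathbf x_i}.$$

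**Lemma B.1 (Finite width).** W.h.p., $\max_{t\le T}\|f_t-h_t\|_P^2\lesssim1/n$.

*Proof.* W.h.p., $\eta\operatorname{tr}\widehat\Sigma<1$ and $\|y\|_n\le Y$ for a constant $Y$. The first event bounds $n^{-1}\sum_i\|\tilde{\mathbf x}_i\|^2$. It also makes $I-\eta\widehat T$ a contraction for $\|\cdot\|_n$, so $\|h_t-y\|_n\le Y$ for all $t$.

Apply (T2) and Markov's inequality to the $m/2$ independent initial weights. W.h.p., every intersection of two half-spaces contains a fraction of the weights that is within $T/\sqrt m$ of its Gaussian probability.

Assume inductively that $\|f_k-y\|_n\le Y+1$ for all $k\le t$, where $t<T$. By (1) and Cauchy–Schwarz, each of these steps moves each weight by $O(m^{-1/2})$. So all weights stay within $\varrho=CT/\sqrt m$ of their initial values up to time $t+1$.

The activation of neuron $r$ at $\mathbf x$ can change only if $|\mathbf w_r(0)^\top\tilde{\mathbf x}|\le\varrho\|\tilde{\mathbf x}\|$. For every $\mathbf x$, such neurons form a fraction $O(T/\sqrt m)$, and each of them changes the output by $O(\|\tilde{\mathbf x}\|/m)$ in one step.

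In $f_{k+1}(\mathbf x)-f_k(\mathbf x)$, first replace the activations at $\mathbf x$ and at each $\mathbf x_i$ by their initial values. Then replace the joint activation frequencies by probabilities. Since $n^{-1}\sum_i|f_k(\mathbf x_i)-y_i|\,\|\tilde{\mathbf x}_i\|\lesssim1$, we obtain

$$f_{k+1}=f_k-\frac\eta n\sum_i\big(f_k(\mathbf x_i)-y_i\big)K_{\mathbf x_i}+\zeta_k,\qquad|\zeta_k(\mathbf x)|\lesssim\frac{T\|\tilde{\mathbf x}\|}{\sqrt m}.$$

Therefore $f_{t+1}-h_{t+1}=\sum_{k\le t}(I-\eta\widehat T)^{t-k}\zeta_k$. Its empirical norm is $O(T^2/\sqrt m)$, which is at most $1$ for large $n$. This closes the induction.

For the population norm, write

$$(I-\eta\widehat T)^j\zeta=\zeta-\eta\sum_{l<j}(I-\eta\widehat\Sigma)^l\,\widehat T\zeta.$$

The last term has $\mathcal H$-norm at most $\sqrt{\eta j}\,\|\zeta\|_n$, because $1-(1-\eta u)^j\le\sqrt{\eta ju}$ on $[0,1/\eta]$. Since $\|\cdot\|_P\lesssim\|\cdot\|_{\mathcal H}$, we get $\|f_t-h_t\|_P\lesssim T^{5/2}/\sqrt m\le n^{-1/2}$. ∎

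Conditionally on the covariates, $h_t-f^*$ is Gaussian. Its mean is $-\hat e_t$, where $\hat e_t=(I-\eta\widehat\Sigma)^tf^*$, and its covariance is

$$\mathcal C_t=\frac{\sigma_0^2}n\,\varphi_t(\widehat\Sigma),\qquad\varphi_t(u)=\frac{(1-(1-\eta u)^t)^2}u\asymp\min\{1/u,\ t^2u\}\quad(0\le u\le1/\eta).$$

Put $\mathcal V_t=\Sigma^{1/2}\mathcal C_t\Sigma^{1/2}$ and $e_t=(I-\eta\Sigma)^tf^*$. Note that $\|e_t\|_P^2=\mathcal B(t)\lesssim1/(t+1)$.

**Lemma B.2 (Random design).** W.h.p. over the covariates, the following hold.

1. $\|\hat e_t-e_t\|_P^2\le(\log n)^4/n$ for all $t\le\bar t$.
2. $\|\mathcal V_t\|\lesssim1/n$ and $\operatorname{tr}\mathcal V_t\lesssim t^\theta/n$ for all $t\le\bar t$.
3. For all $t$ above a constant, $\mathcal V_t$ has at least $c\min\{t,\bar t\}^\theta$ eigenvalues that are at least $c/n$.

*Proof.* Let $\lambda_0=n^{-3/4}$. Apply (T1) to

$$z=(\Sigma+\lambda_0)^{-1/2}K_{\mathbf x}\,\mathbb 1\{\|\tilde{\mathbf x}\|^2\le C_0\log n\},$$

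for which $M\lesssim n^{3/4}\log n$. If $C_0$ is large, the truncation affects no sample w.h.p. and changes $\mathbb E\,z\otimes z$ by $o(1)$. Hence, w.h.p.,

$$\tfrac12(\Sigma-\lambda_0)\preceq\widehat\Sigma\preceq\tfrac12(3\Sigma+\lambda_0). \tag{17}$$

*Part 1.* We have $\hat e_t-e_t=\eta\sum_{k<t}(I-\eta\widehat\Sigma)^{t-1-k}(\Sigma-\widehat\Sigma)e_k$. By (17), $\|\Sigma^{1/2}(I-\eta\widehat\Sigma)^j\|^2\lesssim1/(j+1)$ for $j\le\bar t$. Cauchy–Schwarz then gives

$$\max_{t\le\bar t}\|\hat e_t-e_t\|_P^2\lesssim\log n\sum_{k<\bar t}\|(\Sigma-\widehat\Sigma)e_k\|_{\mathcal H}^2.$$

The $k$-th summand has expectation at most $n^{-1}\mathbb E[K(\mathbf x,\mathbf x)e_k(\mathbf x)^2]\lesssim\log n/(n(k+1))$. To see this, split at $\|\tilde{\mathbf x}\|^2=C_0\log n$ and use $|e_k(\mathbf x)|\le\|f^*\|_{\mathcal H}\|\tilde{\mathbf x}\|$ on the tail. Markov's inequality proves part 1.

*Part 2.* The operator $\mathcal V_t$ has the same nonzero eigenvalues as $\mathcal C_t^{1/2}\Sigma\,\mathcal C_t^{1/2}$. By (17) and $\lambda_0\le1/t$, the latter is $\preceq Cn^{-1}\min\{1,t\widehat\Sigma\}$. This bounds the norm.

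Let $\hat\lambda_j$ be the eigenvalues of $\widehat\Sigma$, and put $j_0=\lfloor\lambda_0^{-\theta}\rfloor$. For $j\le j_0$, (17) gives $\hat\lambda_j\lesssim\lambda_j$. By Ky Fan's principle,

$$\mathbb E\sum_{j>j_0}\hat\lambda_j\le\sum_{j>j_0}\lambda_j\lesssim\lambda_0^{1-\theta}=o(\bar t^{\,\theta-1}).$$

So $\sum_{j>j_0}\hat\lambda_j\le\bar t^{\,\theta-1}$ w.h.p. On this event, $\sum_j\min\{1,t\hat\lambda_j\}\lesssim t^\theta$ for all $t\le\bar t$.

*Part 3.* For $t\le\bar t$, consider the span of the eigenvectors of $\widehat\Sigma$ with $\hat\lambda_j\ge1/t$. By (17), its dimension is $\gtrsim t^\theta$ once $t$ exceeds a constant. Also by (17), the quadratic form of $\Sigma$ on this span is at least that of $\widehat\Sigma/3$. The span is invariant under $\mathcal C_t$, so $\mathcal C_t^{1/2}\Sigma\,\mathcal C_t^{1/2}\gtrsim1/n$ on it. For $t>\bar t$, use $\mathcal V_t\succeq\mathcal V_{\bar t}$, which holds because $\varphi_t$ increases with $t$. ∎

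**Proof of Proposition VI.1.** By Lemma B.1, it suffices to prove the claims for $h_t$. Condition on covariates that satisfy Lemma B.2, and recall that $\|g\|_P=\|\Sigma^{1/2}g\|_{\mathcal H}$. The upper bound follows from parts 1 and 2 of that lemma and from (T3) with $x=n^{2/9}$.

For the lower bound, fix $t$ with $\mathcal R_n(t)\ge n^{-7/9}$.

Suppose first that $\min\{t,\bar t\}^\theta/n\ge\mathcal B(t)$. Then part 3 of Lemma B.2 and the second bound in (T3) give $\|h_t-f^*\|_P^2\gtrsim\mathcal R_n(t)$, except with probability $e^{-cn^{2/9}}$.

Suppose instead that $\mathcal B(t)$ is the larger term. Then $t\le\bar t$, because $\mathcal B(\bar t)\lesssim1/\bar t=o(\bar t^{\,\theta}/n)$. Also $\mathcal B(t)\ge n^{-7/9}/2$, so part 1 gives $\|\hat e_t\|_P\ge\frac12\sqrt{\mathcal B(t)}$. By part 2, the component of the noise along $\hat e_t$ in $L^2(P)$ has variance $O(1/n)$. Its absolute value is therefore at most $\frac14\sqrt{\mathcal B(t)}$, except with probability $2e^{-cn^{2/9}}$. Outside that event, $\|h_t-f^*\|_P^2\ge\mathcal B(t)/16$.

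A union bound over $t\le T\le\exp(n^{1/5})$ completes the proof. ∎

## Appendix C. The Eigenvalue Decay Rate

The next lemma is a version of [4, Theorem 10] for our kernel. We include a short proof.

**Lemma C.1.** If $P$ is admissible, then $\lambda_j\asymp j^{-(d+1)/d}$.

*Proof.* We have $K(\mathbf x,\mathbf x')=\|\tilde{\mathbf x}\|\|\tilde{\mathbf x}'\|K_0(u)$, where $u$ is the cosine of the angle between $\tilde{\mathbf x}$ and $\tilde{\mathbf x}'$, and $K_0(u)=u(\pi-\arccos u)/(2\pi)$. So the $\lambda_j$ are the eigenvalues of $K_0$ under the image of the measure $\|\tilde{\mathbf x}\|^2P$ on $\mathbb S^d$. This image has density $\|\tilde{\mathbf x}\|^{d+3}p(\mathbf x)$, which is bounded above, and is bounded below on some spherical cap.

Under surface measure on $\mathbb S^d$, the eigenvalues of $K_0$ satisfy $\bar\lambda_j\asymp j^{-(d+1)/d}$ [3, Lemma 3.1]; see also [15], [16]. The covariance operator is monotone and additive in the measure, so $\lambda_j\lesssim\bar\lambda_j$.

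Finitely many rotations of the cap, say $M$, cover $\mathbb S^d$, and their covariance operators all have the same spectrum. Weyl's inequality gives $\bar\lambda_{M(j-1)+1}\lesssim\lambda_j$. ∎
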